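# Sharp bounds for Kendall's tau under the positive dependence property PMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive measure inducing (PMI) property of Fuchs and Tschimpke makes Spearman's rho $\rho$, Gini's gamma $\gamma$ and all other measures of concordance generated by invariant copulas non-negative. We ask what it implies for Kendall's tau $\tau$, which lies outside this class. Kendall's tau of a bivariate PMI copula can be negative, but it is never smaller than $-1/7$, and this value is attained. More precisely, we determine the exact region of Blomqvist's beta and Kendall's tau over all PMI copulas. For PMI copulas with any given value of beta, we also find the sharp upper and lower bounds for $\tau-\gamma$ and $3\tau-2\rho$. In particular, every PMI copula satisfies $\tau\le\gamma+1/6$, and the constant is optimal. The proofs rest on a decomposition of PMI copulas into a concordant part and two mirror-symmetric parts.

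*Keywords:* Copula; Dependence property; Exact region; Kendall's tau; Measures of concordance

## 1 Introduction

Positive dependence properties restrict the values of measures of concordance. Positive quadrant dependence gives $3\tau\ge\rho\ge0$ (see [14]), and left tail decreasingness together with right tail increasingness gives $\rho\ge\tau\ge0$ (see [2]). Thus quadrant dependence, and every property that implies it, makes Kendall's tau non-negative.

Fuchs and Tschimpke [8] introduced a property of a different kind, called *positive measure inducing* (PMI), which does not imply quadrant dependence. They showed that it orders the suitably normalized measures of concordance $\kappa_A$ that Edwards et al. [5] generate from invariant copulas $A$. In particular, every PMI copula satisfies
$$6\gamma\ \ge\ 4\rho\ \ge\ 3\kappa_V\ \ge\ 0,\tag{1.1}$$
where $V$ is the invariant copula recalled below. As noted in [8], Kendall's tau is not of the form $\kappa_A$, and their comparison theorem does not cover it. This raises the question treated here: *Is a PMI copula positively dependent in the sense of Kendall's tau, and where does tau stand in relation to the chain (1.1)?*

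We are not aware of earlier work on this question. The closest results concern arbitrary copulas, for which
$$|3\tau-2\rho|\le1,\qquad |3\tau-2\gamma|\le1,\qquad \frac{(1+\beta)^2}{4}-1\le\tau\le1-\frac{(1-\beta)^2}{4},\tag{1.2}$$
with $\beta$ denoting Blomqvist's beta. These inequalities are due to Daniels [3], Kokol Bukovšek and Stopar [12], and Kruskal [13] (see also [10]), respectively. Further exact regions involving tau are found in [6, 11, 15]. For PMI copulas, (1.1) and (1.2) yield $\tau\ge-1/3$ and $\tau\le\gamma+1/3$. We show that the sharp inequalities for PMI copulas are
$$\tau\ge-\frac17\qquad\text{and}\qquad 6\gamma+1\ \ge\ 6\tau\ \ge\ 3\kappa_V-1 .$$

In Section 2 we split the centred ranks into signs and magnitudes and derive two representations of Kendall's tau for PMI copulas. The splitting itself is known. Ansari et al. [1] use it to determine the exact region of rho and gamma, and Hofert and Pang [9] study the copula of the magnitudes. Unlike rho and gamma, tau also depends on each of the two signs separately, and the main task is to control this dependence. Section 3 gives the exact region of beta and tau under PMI (Theorem 1). Section 4 compares tau with the three members of (1.1), sharply for every value of beta (Theorem 2). The Appendix contains the proofs.

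We use the notation of [8]. Thus $\mathbb I=[0,1]$, $\lambda$ is the Lebesgue measure, all copulas are bivariate, and $M$, $\Pi$, $W$ are the comonotonicity, independence and countermonotonicity copulas. The reflections of a copula $C$ are
$$\nu_1(C)(u,v)=v-C(1-u,v),\qquad \nu_2(C)(u,v)=u-C(u,1-v),\qquad \nu=\nu_1\circ\nu_2 .$$
The copula $C$ is *PMI* if $E_C:=C-\nu_1(C)-\nu_2(C)+\nu(C)$ induces a non-negative measure on $(0,\frac12)^2$.

A copula is *invariant* if it is symmetric and fixed by the reflections. With $[C,D]:=\int C\,\mathrm d\mu_D$ and $A$ invariant, put
$$\alpha(A):=\big([M,A]-\tfrac14\big)^{-1},\qquad \kappa_A(C):=\alpha(A)\big([C,A]-\tfrac14\big).$$
Then $\gamma=\kappa_{M_\Gamma}$ for $M_\Gamma=(M+W)/2$, and $\rho=\kappa_\Pi$. The copula $V$ spreads its mass uniformly over the four segments joining the midpoints of adjacent sides of $\mathbb I^2$. We have $\alpha(M_\Gamma)=8$, $\alpha(\Pi)=12$ and $\alpha(V)=16$. Finally, $\tau(C)=4[C,C]-1$ and $\beta(C)=4C(\frac12,\frac12)-1$. We abbreviate
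$$\beta:=\beta(C),\qquad q:=1-\beta .$$

## 2 Signs and magnitudes of a PMI copula

Let $(U_1,U_2)$ have distribution function $C$. Put $X:=2U_1-1$ and $Y:=2U_2-1$, and define
$$Z=(R,S):=(|X|,|Y|),\qquad \varepsilon:=\operatorname{sgn}X,\qquad \zeta:=\operatorname{sgn}Y .$$
The law $\mu$ of $Z$ has uniform margins. For $i,j\in\{+,-\}$, define the following measures on $\mathbb I^2$, the last three being signed:
$$\mu^{ij}:=\mathbb P(Z\in\cdot\,,\varepsilon=i,\zeta=j),\qquad m:=\mathbb E[\varepsilon\zeta;Z\in\cdot\,],$$
$$\xi:=\mathbb E[\varepsilon;Z\in\cdot\,],\qquad \eta:=\mathbb E[\zeta;Z\in\cdot\,].$$
Since $X$ and $Y$ are symmetrically distributed,
$$\xi(F\times\mathbb I)=0=\eta(\mathbb I\times F)\qquad\text{for every Borel set }F.\tag{2.1}$$

Points of $\mathbb I^2$ are written $z=(r,s)$ and $z'=(r',s')$. For signed measures $\sigma,\sigma'$ we put
$$K(\sigma,\sigma'):=(\sigma\otimes\sigma')\{r<r',\,s<s'\},\qquad L(\sigma,\sigma'):=(\sigma\otimes\sigma')\{r<r',\,s>s'\},$$
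$$Q(\sigma,\sigma'):=\iint\operatorname{sgn}(r-r')\operatorname{sgn}(s-s')\,\mathrm d\sigma(z)\,\mathrm d\sigma'(z').$$
All measures to which these forms are applied are dominated by $\mu$, so ties can be ignored. The total variation of $\sigma$ is denoted by $\|\sigma\|$.

**Lemma 1 (Concordance in terms of signs and magnitudes).** *Let $C$ be any copula.*

1. *We have $\beta=m(\mathbb I^2)$, and $C$ is PMI if and only if $m\ge0$.*
2. *Let $A$ be invariant, and let $\tilde A$ be the copula of the magnitudes under $A$. Then $\kappa_A(C)=\frac{\alpha(A)}4\int\tilde A\,\mathrm dm$. In particular,*
$$\gamma(C)=2\int M\,\mathrm dm,\qquad \rho(C)=3\int\Pi\,\mathrm dm,\qquad \kappa_V(C)=4\int W\,\mathrm dm .$$
3. *Kendall's tau satisfies*
$$\tau(C)=2K(\mu,m)+2K(\xi,\eta)=2K(\mu,m)+\tfrac12Q(\xi,\eta).\tag{2.2}$$

Parts 1 and 2 restate facts from [8]; for rho and gamma see also [1, Lemma 3.1].

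**Remark 1.** If $C$ is radially symmetric, then $\xi=\eta=0$. Hence $\tau(C)=2\int D\,\mathrm dm$, where $D$ is the copula of $Z$. Since $W\le D\le M$, radially symmetric PMI copulas satisfy $6\gamma\ge6\tau\ge3\kappa_V\ge0$. This covers the PMI members of the Gaussian, Frank, Fréchet and Farlie–Gumbel–Morgenstern families. Negative values of tau under PMI can therefore only come from radial asymmetry.

**Proposition 1 (Decomposition of PMI copulas).** *If $C$ is PMI, then there are non-negative measures $m_\pm,a_\pm,b_\pm$ on $\mathbb I^2$ such that*
$$\mu^{ij}=\mathbf 1_{\{i=j\}}\,m_i+\tfrac12a_i+\tfrac12b_j,\qquad i,j\in\{+,-\}.\tag{2.3}$$
*Conversely, let six non-negative measures be given, and put $a:=a_++a_-$ and $b:=b_++b_-$. Suppose that, for both signs $e$, the first margin of $m_e+a_e+\frac12b$ and the second margin of $m_e+b_e+\frac12a$ equal $\frac12\lambda$. Then (2.3) defines a PMI copula. In both directions, $m=m_++m_-$.*

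In other words, an observation from a PMI copula has one of three *types*:

- For type $m$, the two signs agree.
- For type $a$, the sign of $Y$ is an independent fair coin.
- For type $b$, the sign of $X$ is an independent fair coin.

The decomposition need not be unique. We fix one and write
$$\dot m:=m_+-m_-,\qquad \dot a:=a_+-a_-,\qquad \dot b:=b_+-b_-,$$
$$\sigma_e:=m_e+a_e+b_e,\qquad d:=\dot m(\mathbb I^2).$$
Then $\xi=\dot m+\dot a$ and $\eta=\dot m+\dot b$. Hence, by (2.1),
$$\dot a(\mathbb I^2)=\dot b(\mathbb I^2)=-d,\qquad \|m\|=\beta,\qquad \|a\|+\|b\|=q.\tag{2.4}$$
Let $\Delta_z:=\{z':(r-r')(s-s')<0\}$ be the set of points discordant with $z$.

**Proposition 2 (Two representations of Kendall's tau).** *Every PMI copula $C$ satisfies*
$$\tau(C)=4\sum_{e}K(\sigma_e,m_e)+d^2-2L(\dot a,\dot b)\tag{2.5}$$
*and*
$$\tau(C)=\int(r+s)\,\mathrm dm-2\sum_e\int\sigma_e(\Delta_z)\,\mathrm dm_e(z)-\frac{d^2}2+\frac12Q(\dot a,\dot b).\tag{2.6}$$

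Both sums over $e$ are non-negative. We use (2.5) for lower bounds and (2.6) for upper bounds.

## 3 The impact of the property PMI on Kendall's tau

We begin with an example that can be checked by hand.

**Example 1 (A PMI copula with negative tau).** Divide $\mathbb I^2$ into $7\times7$ equal cells, with $u$ increasing to the right and $v$ increasing upwards. Assign the masses
$$\frac1{14}\begin{pmatrix}0&1&1&0&0&0&0\\0&0&0&2&0&0&0\\0&0&0&0&2^*&0&0\\0&0&0&0&0&2&0\\1&0&0&0&0&0&1\\1&0&0&0&0&0&1\\0&1&1&0&0&0&0\end{pmatrix}.$$
The starred mass is uniform on the decreasing diagonal of its cell. Every other mass is uniform on its cell.

The unstarred masses split into parts that are symmetric about $u=\frac12$ or about $v=\frac12$, so they contribute nothing to $m$. The starred cell lies in the upper right quadrant. Hence the copula is PMI, with $\beta=\frac17$, $\gamma=\frac3{49}$ and $\rho=\frac{11}{343}$.

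By the same symmetries, pairs of points involving an outer row or column contribute nothing to tau. The three remaining cells are mutually discordant, which contributes $-\frac6{49}$. The starred cell adds $-\frac1{49}$. Thus $\tau=-\frac17$.

The following theorem shows that this example is extremal.

**Theorem 1 (Exact region of beta and tau under PMI).** *Every PMI copula $C$ satisfies $0\le\beta\le1$ and*
$$\frac18\max\{1-3\beta,0\}^2-\frac14(1-\beta)^2\ \le\ \tau(C)\ \le\ 1-\frac78(1-\beta)^2 .\tag{3.1}$$
*Conversely, every pair $(\beta,\tau)$ satisfying these conditions is attained by a PMI copula.*

For $\beta\le\frac13$, the lower bound equals $-\frac17+\frac78(\beta-\frac17)^2$. For $\beta\ge\frac13$, it is at least $-\frac19$. Moreover, a PMI copula has $\beta=0$ if and only if $E_C=0$. This gives the next result.

**Corollary 1.**

1. *Every PMI copula satisfies $\tau\ge-\frac17$. Equality is attained by a symmetric copula, and it forces $\beta=\frac17$.*
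2. *The range of Kendall's tau over all copulas with $E_C=0$ is $[-\frac18,\frac18]$.*

We now describe the extremal copulas by means of Proposition 1.

**Example 2 (Extremal families).** Let $\beta\in\mathbb I$. Each measure below is uniform on the stated rectangle or segment.

1. Put $l:=\min\{\beta,q/2\}$, $x:=(q-2l)/4$ and $t:=x+l$. The copula $G_\beta$ is given by the following measures, together with the transposes $b_\pm$ of $a_\pm$.

| Measure | Support | Mass |
|---|---|---|
| $m_+$ | segment from $(x,\,1-t-2x)$ to $(1-t-2x,\,x)$ | $(\beta+l)/2$ |
| $m_-$ | segment from $(x+2t,\,1-t)$ to $(1-t,\,x+2t)$ | $(\beta-l)/2$ |
| $a_+$ | $[1-t-2x,\,1-t]\times[0,x]$ | $x$ |
| $a_-$ | $[x,\,x+2t]\times[1-t,\,1]$ | $t$ |

It is symmetric and attains the lower bound in (3.1). Example 1 is $G_{1/7}$.

2. Put $c:=q/4$. The copula $H_\beta$ is given by the following measures, together with the transposes $m_-$ of $m_+$, $b_-$ of $a_+$, and $b_+$ of $a_-$.

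| Measure | Support | Mass |
|---|---|---|
| $m_+$ | segment from $(3c,\,c)$ to $(1-c,\,1-3c)$ | $\beta/2$ |
| $a_+$ | $[c,3c]\times[0,c]$ | $c$ |
| $a_-$ | $[1-3c,\,1-c]\times[1-c,\,1]$ | $c$ |

This is the cyclic shift $U_2=U_1-c \pmod 1$, with four of its pieces replaced by independence blocks. It satisfies
$$\tau=\beta+\frac{q^2}8,\qquad \gamma=\beta-\frac{\beta q}2,\qquad \rho=\frac{\beta(3+\beta)^2}{16},\qquad \kappa_V=\beta^2.\tag{3.2}$$

3. The copula $O_\beta$ is the ordinal sum of $M$, $H_0$ and $M$ with block lengths $\beta/2$, $q$ and $\beta/2$. It attains the upper bound in (3.1).

**Remark 2.** We have $\tau(G_\beta)<0$ for every $\beta<1$. Mixing $G_\beta$ with a small amount of $M$ gives a PMI copula for which every $\kappa_A$ is strictly positive while tau is negative.

## 4 Kendall's tau and the measures of concordance generated by invariant copulas

Remark 1 suggests comparing $\tau$ with $8\kappa_A/\alpha(A)$. For the three members of (1.1), this quantity is $\gamma$, $\frac23\rho$ and $\frac12\kappa_V$.

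**Theorem 2 (Comparison result for Kendall's tau).** *Every PMI copula $C$ satisfies, with $q=1-\beta(C)$,*
$$-\tfrac12+\tfrac38q^2\ \le\ \tau(C)-\gamma(C)\ \le\ \tfrac12q-\tfrac38q^2,\tag{4.1}$$
$$|3\tau(C)-2\rho(C)|\ \le\ 1-\tfrac34q^2+\tfrac18q^3,\tag{4.2}$$
$$-\tfrac12q+\tfrac38q^2\ \le\ \tau(C)-\tfrac12\kappa_V(C)\ \le\ \tfrac12-\tfrac38q^2.\tag{4.3}$$
*For every $\beta\in\mathbb I$, the copula $H_\beta$ attains all three upper bounds. A second PMI copula with the same value of beta attains all three lower bounds.*

Inequality (4.2) improves Daniels' inequality for every PMI copula with $\beta<1$. The function $\frac12q-\frac38q^2$ has its maximum $\frac16$ at $q=\frac23$. By Lemma 1, PMI copulas satisfy $\frac12\kappa_V\le8\kappa_A/\alpha(A)\le\gamma$ for every invariant $A$. We thus obtain the following companion of (1.1).

**Corollary 2.** *Every PMI copula $C$ satisfies*
$$6\gamma(C)+1\ \ge\ 6\tau(C)\ \ge\ 3\kappa_V(C)-1 ,$$
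*and each of the two inequalities is attained at $\beta=\frac13$. Moreover, for every PMI copula $C$ and every invariant copula $A$,*
$$\Big|\tau(C)-\frac{8}{\alpha(A)}\,\kappa_A(C)\Big|\ \le\ \frac12-\frac38q^2 .$$

The tests for PMI proposed in [8] compare two measures $\kappa_A$ and $\kappa_B$. Kendall's tau can reveal a failure of PMI that no such comparison sees.

**Example 3.** There is a copula with $\beta=0$, with $\kappa_A=0$ for every invariant $A$, and with $\tau=\frac{17}{128}$. It satisfies every inequality of [8, Theorem 1] with equality. Since $\frac{17}{128}>\frac18$, it violates (3.1) and is not PMI.

**Remark 3.**

1. If $C$ is negative measure inducing in the sense of [8], then $\nu_1(C)$ is PMI. All results therefore transfer with reversed signs. For instance, such copulas satisfy $\tau\le\frac17$.
2. Theorem 2 is sharp for each fixed value of beta. It does not determine the exact regions of $(\gamma,\tau)$ or $(\rho,\tau)$ over PMI copulas, which we leave open.

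## 5 Appendix

### 5.1 Proofs of Section 2

**Proof of Lemma 1.** For $u,v\le\frac12$, the four terms of $E_C(u,v)$ are the signed masses of the four corner rectangles with sides $u$ and $v$. Hence
$$E_C(u,v)=m\big([1-2u,1]\times[1-2v,1]\big).$$
Together with $\beta=\mathbb E[\varepsilon\zeta]$, this proves part 1.

Let primed variables belong to an independent observation from a copula $C'$. By [14, Theorem 5.1.1],
$$4[C,C']-1=\mathbb E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')].$$
Almost surely,
$$\operatorname{sgn}(X-X')=\varepsilon\,\mathbf 1_{\{R>R'\}}-\varepsilon'\,\mathbf 1_{\{R<R'\}},\tag{5.1}$$
and likewise for $Y$.

If $C'=A$ is invariant, then $\varepsilon'$ and $\zeta'$ are independent fair signs, independent of $Z'$. The only surviving term is
$$\mathbb E[\varepsilon\zeta;R>R',S>S']=\int\tilde A\,\mathrm dm .$$
For $A=M_\Gamma,\Pi,V$ we have $\tilde A=M,\Pi,W$, respectively. This proves part 2.

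For $C'=C$, (5.1) gives
$$\tau(C)=2K(\mu,m)-2(\xi\otimes\eta)\{r>r',\,s<s'\}.$$
By (2.1), $\xi\otimes\eta$ assigns mass zero to each of the sets $\{r<r'\}$, $\{r>r'\}$, $\{s<s'\}$ and $\{s>s'\}$. It therefore assigns mass $K(\xi,\eta)$ to each of the two concordant orderings, and mass $-K(\xi,\eta)$ to each of the two discordant ones. Both forms of (2.2) follow. ∎

**Proof of Proposition 1.** Let $f^{ij}$ be the density of $\mu^{ij}$ with respect to $\mu$. By Lemma 1,
$$g:=f^{++}+f^{--}-f^{+-}-f^{-+}\ge0\qquad\mu\text{-a.e.}$$
In particular, $f^{++}+f^{--}\ge\frac12$. Put
$$g_i:=\frac{g\,f^{ii}}{f^{++}+f^{--}},\qquad h^{ij}:=f^{ij}-\mathbf 1_{\{i=j\}}\,g_i .$$
Then $h^{ij}\ge0$ and $h^{++}+h^{--}=h^{+-}+h^{-+}$, so the two rows of the matrix $(h^{ij})$ differ by a constant. With $x_i:=\min_jh^{ij}$, the quantity $y_j:=h^{ij}-x_i\ge0$ is therefore independent of $i$. The measures $m_i,a_i,b_j$ with $\mu$-densities $g_i,2x_i,2y_j$ satisfy (2.3).

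Conversely, the margin conditions say that $X=\varepsilon R$ and $Y=\zeta S$ are uniform on $[-1,1]$. Equation (2.3) gives $m=m_++m_-\ge0$, so the copula is PMI. ∎

**Proof of Proposition 2.** Put $\theta:=\dot m+\dot a+\dot b$. Then
$$\theta(\mathbb I^2)=-d,\qquad \mu+e\theta=2\sigma_e.\tag{5.2}$$
By (2.1), we have $K(\xi,\dot b)=-L(\xi,\dot b)$ and $L(\dot m,\eta)=-K(\eta,\dot m)$. Also, $2K(\dot m,\dot m)+2L(\dot m,\dot m)=d^2$. Hence
$$\begin{aligned}K(\xi,\dot b)&=-L(\dot m,\eta)+L(\dot m,\dot m)-L(\dot a,\dot b)\\&=K(\dot b,\dot m)+\frac{d^2}2-L(\dot a,\dot b).\end{aligned}$$
Adding $K(\xi,\dot m)$ gives
$$K(\xi,\eta)=K(\theta,\dot m)+\frac{d^2}2-L(\dot a,\dot b).$$
By (5.2), $K(\mu,m)+K(\theta,\dot m)=2\sum_eK(\sigma_e,m_e)$. The first form of (2.2) now yields (2.5).

Since $Q$ is symmetric, $Q(\xi,\eta)=Q(\dot m,\theta)+Q(\dot a,\dot b)$. Moreover,
$$Q(\dot m,\theta)=\int\big(-d-2\theta(\Delta_z)\big)\,\mathrm d\dot m(z).$$
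Since $\mu$ has uniform margins,
$$2K(\mu,m)=\int\big(r+s-\mu(\Delta_z)\big)\,\mathrm dm(z).$$
Inserting these identities into the second form of (2.2) and using (5.2) gives (2.6). ∎

### 5.2 Proofs of Section 3

**Proof of the assertions in Example 2.** In parts 1 and 2, the first margin of $m_e+a_e+\frac12b$ consists of four pieces of density $\frac12$ on intervals that partition $\mathbb I$. For $G_\beta$, this uses $1-t-3x=\beta+l$ and $1-3t-x=\beta-l$. The condition on the second margins follows by transposition. By Proposition 1, $G_\beta$ and $H_\beta$ are PMI copulas, and Blomqvist's beta equals $\|m\|=\beta$.

*The copula $G_\beta$.* No mass of $\sigma_e$ lies to the lower left of a point in the support of $m_e$, so $K(\sigma_e,m_e)=0$. We have $d=l$. Among the four pairs of rectangles, only $(a_-,b_-)$ contributes to $L(\dot a,\dot b)$, and it contributes $t^2$. Since $t=(q+2l)/4$, (2.5) gives
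$$\tau(G_\beta)=l^2-2t^2=\tfrac18(q-2l)^2-\tfrac14q^2.$$
As $q-2l=\max\{1-3\beta,0\}$, this is the lower bound in (3.1).

*The copula $H_\beta$.* Here $d=0$, and $\sigma_e(\Delta_z)=0$ on the support of $m_e$. Moreover, $a_i$ and $b_j$ are in concordant position for $i=j$ and in discordant position otherwise. Hence $Q(\dot a,\dot b)=4c^2=q^2/4$. The measure $m$ is the average of the images of $\lambda|_{[2c,1-2c]}$ under the two maps $p\mapsto(p\pm c,p\mp c)$. Thus $\int(r+s)\,\mathrm dm=\beta$, and (2.6) gives the value of tau. By Lemma 1,
$$\gamma=2\int_{2c}^{1-2c}(p-c)\,\mathrm dp,\qquad \rho=3\int_{2c}^{1-2c}(p^2-c^2)\,\mathrm dp,\qquad \kappa_V=4\int_{1/2}^{1-2c}(2p-1)\,\mathrm dp .$$
Evaluating the integrals gives (3.2).

*The copula $O_\beta$.* Its measures $a_\pm,b_\pm$ are those of $H_0$, scaled by $q$ in both size and mass. Each of $m_\pm$ is uniform with mass $\beta/2$ on the segment from $(q,q)$ to $(1,1)$. So $O_\beta$ is PMI, and (2.6) gives $\tau(O_\beta)=1-q^2+q^2/8$. ∎

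**Proof of Theorem 1.** By Lemma 1, $\beta=\|m\|\in\mathbb I$.

*Upper bound.* By (2.4),
$$\tfrac12Q(\dot a,\dot b)\le\tfrac12\|a\|\,\|b\|\le\tfrac18q^2 .$$
Hence (2.6) yields
$$\tau(C)\le\int(r+s)\,\mathrm dm-2\sum_e\int\sigma_e(\Delta_z)\,\mathrm dm_e(z)+\frac{q^2}8.\tag{5.3}$$
The margins of $m$ have mass $\beta$ and are dominated by $\lambda$. Therefore
$$\int(r+s)\,\mathrm dm\le2\int_q^1p\,\mathrm dp=1-q^2 ,$$
and the upper bound follows.

*Lower bound.* By (2.5),
$$\tau(C)\ge d^2-2L(\dot a,\dot b).\tag{5.4}$$
We first separate the parts of $a_+$ and $a_-$ that balance each other on vertical lines. Let $\omega$ be the largest measure dominated by the first margins of both $a_+$ and $a_-$, and put $x:=\|\omega\|$. Multiplying $a_\pm$ by suitable densities depending only on $r$, we obtain measures $a^0_\pm\le a_\pm$ that both have first margin $\omega$. Put $a^1_\pm:=a_\pm-a^0_\pm$.

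The number $l_a:=\|a^1_+\|+\|a^1_-\|$ is the total variation of the first margin of $\dot a$. By (2.1), that margin is the negative of the first margin of $\dot m$. Together with (2.4), this gives
$$\|a\|=2x+l_a,\qquad \|a^1_\pm\|=\frac{l_a\mp d}2,\qquad |d|\le l_a\le\beta .$$
Using second margins, decompose $b_\pm=b^0_\pm+b^1_\pm$ in the same way, with numbers $y$ and $l_b$ in place of $x$ and $l_a$. As before, a dot denotes the plus part minus the minus part.

By disintegration, $\dot a^0$ is a mixture, of total weight $x$, of vertical differences $\delta_{(r,s_1)}-\delta_{(r,s_2)}$ of point masses. Likewise, $\dot b^0$ is a mixture, of total weight $y$, of horizontal differences $\delta_{(r_1',s')}-\delta_{(r_2',s')}$. We estimate the four resulting terms of $L(\dot a,\dot b)$.

- A vertical and a horizontal difference contribute
$$\big(\mathbf 1_{\{s_1>s'\}}-\mathbf 1_{\{s_2>s'\}}\big)\big(\mathbf 1_{\{r<r_1'\}}-\mathbf 1_{\{r<r_2'\}}\big)\le1 .$$
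Hence $L(\dot a^0,\dot b^0)\le xy$.
- For a fixed vertical difference, the function $z'\mapsto(\mathbf 1_{\{s_1>s'\}}-\mathbf 1_{\{s_2>s'\}})\mathbf 1_{\{r<r'\}}$ is an indicator or the negative of an indicator. Hence $L(\dot a^0,\dot b^1)\le x\max_e\|b_e^1\|=x(l_b+|d|)/2$.
- In the same way, $L(\dot a^1,\dot b^0)\le y(l_a+|d|)/2$.
- Finally, $L(\dot a^1,\dot b^1)\le\sum_e\|a^1_e\|\,\|b^1_e\|=(l_al_b+d^2)/2$.

Inserting these bounds into (5.4) gives
$$-\tau(C)\le2xy+x(l_b+|d|)+y(l_a+|d|)+l_al_b .$$
The right-hand side is symmetric in $(x,l_a)$ and $(y,l_b)$, so we may assume $l:=l_b\le l_a$. Using $|d|\le l$ and $\|a\|+\|b\|=q$, we obtain
$$\begin{aligned}-\tau(C)&\le(2x+l_a+l)(y+l)-l^2\\&=\tfrac12(\|a\|+l)(\|b\|+l)-l^2\\&\le\tfrac18(q+2l)^2-l^2\\&=\tfrac14q^2-\tfrac18(q-2l)^2 .\end{aligned}$$
Since $l\le\beta$, we have $q-2l\ge1-3\beta$. Thus $(q-2l)^2\ge\max\{1-3\beta,0\}^2$, which proves the lower bound.

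*Attainment.* Convex combinations of $G_\beta$ and $O_\beta$ are PMI and have the same value of beta. Along this segment, tau is continuous and joins the two bounds in (3.1). ∎

### 5.3 Proofs of Section 4

**Proof of Theorem 2.**

*Upper bound in (4.1).* The set $\Delta_z$ consists of an upper left and a lower right quadrant. Its $\sigma_e$-mass is at least the absolute difference of their masses. By (5.2),
$$2\sigma_e(\Delta_z)\ge2\big|\sigma_e([0,r]\times\mathbb I)-\sigma_e(\mathbb I\times[0,s])\big|=|r-s+e\,w(z)|,$$
where $w(z):=\theta([0,r]\times\mathbb I)-\theta(\mathbb I\times[0,s])$. By (2.1) and (2.4),
$$w(z)=\int\big(\mathbf 1_{\{r'\le r\}}-\tfrac12\big)\,\mathrm d\dot b(z')-\int\big(\mathbf 1_{\{s'\le s\}}-\tfrac12\big)\,\mathrm d\dot a(z').$$
Hence $|w|\le q/2$, and so $2\sigma_e(\Delta_z)\ge|r-s|-q/2$. Since $r+s-|r-s|=2M(r,s)$, (5.3) gives
$$\tau(C)\le\gamma(C)+\tfrac12\beta q+\tfrac18q^2=\gamma(C)+\tfrac12q-\tfrac38q^2 .$$

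*Upper bound in (4.3).* We adapt a counting argument of Diaconis and Graham [4]. If $r<r'$ and $s<s'$, then either $s<s'<1-r$ or $1-s'\le r<r'$. Both margins of $m_e$ are dominated by $\frac12\lambda$. Integrating first over $z'$ in the first case, and first over $z$ in the second, gives
$$K(m_e,m_e)\le\frac12\int|r+s-1|\,\mathrm dm_e .$$
Furthermore,
$$\int\sigma_e(\Delta_z)\,\mathrm dm_e(z)\ge2L(m_e,m_e)=\|m_e\|^2-2K(m_e,m_e).$$
Consequently,
$$2\sum_e\int\sigma_e(\Delta_z)\,\mathrm dm_e(z)+\int|r+s-1|\,\mathrm dm\ \ge\ \sum_e\|m_e\|^2\ \ge\ \frac{\beta^2}2 .$$
By Lemma 1, $\frac12\kappa_V(C)=\int(r+s-1+|r+s-1|)\,\mathrm dm$. Subtracting this from (5.3) yields
$$\tau(C)-\tfrac12\kappa_V(C)\le\beta-\tfrac12\beta^2+\tfrac18q^2=\tfrac12-\tfrac38q^2 .$$

*Inequality (4.2).* We use the representation of $3\tau-2\rho$ by cyclic orientations, which goes back to Daniels [3]; see also [7]. For distinct $x_1,x_2,x_3$, put
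$$o(x_1,x_2,x_3):=\operatorname{sgn}(x_1-x_2)+\operatorname{sgn}(x_2-x_3)+\operatorname{sgn}(x_3-x_1)\in\{-1,1\}.$$
For three independent observations,
$$3\tau(C)-2\rho(C)=\mathbb E\big[o(X_1,X_2,X_3)\,o(Y_1,Y_2,Y_3)\big].$$
Indeed, three of the nine products have expectation $\tau(C)$. The other six have expectation $-\mathbb E[XY]=-\rho(C)/3$.

If $R_1<R_2<R_3$, then (5.1) gives $o(X_1,X_2,X_3)=-\varepsilon_2$. Since $o$ is antisymmetric, the product inside the expectation equals $\pm\varepsilon_I\zeta_J$. Here $I$ is the index of the median of $R_1,R_2,R_3$, the index $J$ is that of the median of $S_1,S_2,S_3$, and the sign $\pm$ depends only on the magnitudes.

Condition on the magnitudes and the types. If observation $I$ has type $b$, then $\varepsilon_I$ is a fair coin independent of $\zeta_J$, so the conditional expectation vanishes. The same holds if observation $J$ has type $a$.

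Let $F_b$ be the event that at least two observations have type $b$ and that observation $I$ is among them. Define $F_a$ analogously with type $a$ and index $J$. These two events are disjoint, so
$$|3\tau(C)-2\rho(C)|\le1-\mathbb P(F_a)-\mathbb P(F_b).$$
If exactly two observations have type $b$, then $F_b$ occurs precisely when their $R$-values lie on the same side of the third. With $p:=\|b\|$ and $f(r):=b([0,r]\times\mathbb I)$, we obtain
$$\begin{aligned}\mathbb P(F_b)&=p^3+3\int\big(f(r)^2+(p-f(r))^2\big)\,\mathrm d(\mu-b)(z)\\&\ge p^3+\tfrac32p^2(1-p)=\tfrac12(3p^2-p^3).\end{aligned}$$
The same bound holds for $F_a$ with $p=\|a\|$. The last expression is convex on $\mathbb I$, and $\|a\|+\|b\|=q$. Hence
$$\mathbb P(F_a)+\mathbb P(F_b)\ge\tfrac34q^2-\tfrac18q^3 ,$$
which proves (4.2).

*Lower bounds.* Let $C^*$ be the copula obtained by replacing $S$ with $1-S$ and keeping both signs. By Lemma 1, $C^*$ is PMI and has the same value of beta. The replacement reverses the sign of $Q(\xi,\eta)$ and turns $K(\mu,m)$ into $L(\mu,m)$. Moreover, $K(\mu,m)+L(\mu,m)=\int r\,\mathrm dm$. Lemma 1 therefore shows that each of the four sums
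$$\tau(C)+\tau(C^*),\qquad \tfrac23\rho(C)+\tfrac23\rho(C^*),$$
$$\gamma(C)+\tfrac12\kappa_V(C^*),\qquad \tfrac12\kappa_V(C)+\gamma(C^*)$$
equals $2\int r\,\mathrm dm$. Thus
$$(\tau-\gamma)(C)=-(\tau-\tfrac12\kappa_V)(C^*),\qquad (\tau-\tfrac12\kappa_V)(C)=-(\tau-\gamma)(C^*),$$
and $3\tau-2\rho$ changes sign. The lower bounds in (4.1) and (4.3) now follow from the upper bounds applied to $C^*$.

*Sharpness.* By (3.2), $H_\beta$ attains all three upper bounds. By the preceding identities, $H_\beta^*$ attains all three lower bounds. ∎

**Proof of the assertions in Example 3.** In the coordinates $(X,Y)$, the copula $H_0$ consists of four blocks of mass $\frac14$ whose projections do not overlap. Two of them are
$$B_1=[\tfrac14,\tfrac34]\times[-\tfrac14,\tfrac14]$$
and its image $B_2$ under the rotation $(x,y)\mapsto(y,-x)$.

Replace the uniform mass on $B_1$ by a scaled copy of $D_1:=(M+M_\Gamma)/2$. Replace the mass on $B_2$ by the rotation of a scaled copy of $D_2:=(M+V)/2$ placed on $B_1$. The margins are unchanged.

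Only pairs within one block can change tau, and the rotation reverses concordance. Invariant copulas have tau equal to zero, while $4[M,M_\Gamma]-1=\frac12$ and $4[M,V]-1=\frac14$. Hence $\tau(D_1)=\frac12$ and $\tau(D_2)=\frac38$. The new copula has
$$\tau=\tfrac18+\tfrac1{16}\big(\tfrac12-\tfrac38\big)=\tfrac{17}{128}.$$

By Lemma 1, beta and every $\kappa_A$ are expectations of functions $\operatorname{sgn}(xy)\,g(|x|,|y|)$ with $g$ symmetric. Such functions change sign under the rotation and under reflection in either axis. The two copies of $M$ therefore cancel. Each remaining component is symmetric about one axis and contributes zero. ∎
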